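\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\I}{\mathrm I}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\bk}{\mathbf k}
\newcommand{\bs}{\mathbf s}
\newcommand{\sL}{\mathsf L}
\newcommand{\sR}{\mathsf R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Minimax heritability estimation under decaying\\ linkage disequilibrium}
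\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heritability estimators that whiten genotypes within blocks rely on the remaining linkage disequilibrium (LD) being weak. We determine how weak it must be, and what accuracy is possible when it is stronger. There are $n$ phenotyped individuals among $N\ge n$ genotyped at $p\ge n$ variants. The effects are arbitrary and fourth moments are bounded. The genotype covariance is unknown, has bounded condition number, and is within order $\rho(k)$ of a $k$-banded matrix for every $k$. For every nonincreasing profile with $\rho(\lceil N^{1-a}\rceil)\le N^{-a}$ for a fixed $a>0$, we show that the minimax mean squared error is, up to a power of $\log n$,
\[
\max_{j\ge0}\ \max_{N\le k_1,\dots,k_j\le p}\ \min\Big\{\frac p{n^2}\prod_{i=1}^j\frac{k_i}N,\ \prod_{i=1}^j\rho(k_i)^2\Big\}.
\]
For $\rho(k)\asymp k^{-\alpha}$ and $p\le n^2$, the known-LD rate $p/n^2$ is attainable if and only if $N\gtrsim\min\{p,(n^2/p)^{1/(2\alpha)}\}$, and hence always when $\alpha\ge1/2$. Slower decay produces a sequence of phase transitions. The upper bound uses a multiscale genetic similarity matrix. The lower bound rests on an information-percolation inequality for Gaussian samples, and it holds for both Gaussian and biallelic genotypes.
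\end{abstract}

\section{Introduction}
\subsection{Background and motivation}

SNP heritability is the share of phenotypic variance explained by a linear function of the genotypes. Selection makes genetic effects depend on LD \citep{gazal}, so one would like an estimator that is valid for every effect vector. If the genotype covariance $\Sigma$ were known, whitening the genotypes would give one.

The SMILE method of \citet{wanglin} makes this idea practical. It uses a similarity matrix $S=XWX\T$, where $W$ inverts the sample covariance within each LD block. Their simulations indicate that weak correlation between blocks does little harm, and that $W$ need not be an accurate estimate of $\Sigma^{-1}$. Their theory does not cover these observations for arbitrary effects and a genome-wide design with more variants than individuals.

LD decays with distance, but it does not vanish at block boundaries. This leads to three questions. How far can unknown LD extend before heritability ceases to be estimable for all effects? When does ignorance of LD cost nothing? When it has a cost, what is the best accuracy, and which weight matrix attains it? We answer these questions for well-conditioned LD.

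\subsection{Problem formulation and definition}

Let $(x,y)\in\R^p\times\R$ be a centered genotype vector and phenotype, with variants listed in genomic order. Put $\Sigma=\Cov(x)$, $\mu=\E(xy)$ and $\beta=\Sigma^{-1}\mu$. The signal variance and the heritability are
\[
\theta^2=\beta\T\Sigma\beta=\mu\T\Sigma^{-1}\mu,\qquad h^2=\theta^2/\Var(y).
\]
These are the usual quantities when $y=x\T\beta+\varepsilon$ with independent noise. In general they refer to the best linear predictor. We observe $n$ independent copies of $(x,y)$ and $N-n\ge0$ further copies of $x$ alone. Throughout, $4\le n\le N$ and $p\ge n$.

An \emph{LD profile} is a nonincreasing function $\rho:\{1,2,\dots\}\to[0,1]$. It may depend on $(n,N,p)$. Fix $\kappa\ge2$ and $K\ge3$. Let $\cP(\rho)$ be the set of laws with $\Var(y)>0$ that satisfy the following conditions.
\begin{enumerate}[label=(C\arabic*),itemsep=1pt]
\item $\kappa^{-1}\I\preceq\Sigma\preceq\kappa\I$.
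\item $\E(u\T x)^4\le K(u\T\Sigma u)^2$ for all $u\in\R^p$, and $\E y^4\le K(\E y^2)^2$.
\item For each $k\ge1$ there is a $k$-banded matrix $B$ with $\|\Sigma-B\|\le\kappa\rho(k)$.
\end{enumerate}
The value $\rho(k)=1$ imposes no restriction at distance $k$. No sparsity or distribution is assumed for $\beta$, which may depend on $\Sigma$ in any way. We study the minimax risk
\[
\cR=\inf_{\widehat h^2}\ \sup_{\cP(\rho)}\ \E(\widehat h^2-h^2)^2 .
\]

\subsection{Related literature and challenges}

\emph{Models for the effects.} Random-effects methods \citep{yang,speed} avoid $\Sigma^{-1}$ by modelling $\beta$, and can be biased when the model is wrong. \citet{gal} study this bias for moment estimators. \citet{wanglin} give a spectral condition on $(\beta,\Sigma)$ under which REML is consistent.

\emph{Known or unstructured LD.} For known $\Sigma$, the estimator of \citet{dicker} has risk of order $p/n^2$, and \citet{vg} show that this is minimax for $n\le p\le n^2$. They also show that consistency is impossible for unstructured unknown $\Sigma$ once $p\ge n^{1+\delta}$. \citet{kv} estimate the moments $\mu\T\Sigma^j\mu$ without bias, and obtain the sample size needed for a given constant accuracy. For proportional $p$ and $n$, related estimators appear in \citet{clm} and \citet{hlp}, and \citet{lu} finds the minimax rate for a linear functional of $\beta$. These results make no use of the ordering of the variants.

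\emph{Structured LD.} Blockwise methods such as \citet{hou} and \citet{sls} treat the blocks as uncorrelated. For decaying correlation, the closest result we know is the plug-in bound of \citet[Proposition~4.1]{vg}; see also \citet{dicker}. It adds the operator-norm error of an estimate of $\Sigma^{-1}$ to the error $\sqrt p/n$. On the bandable classes of \citet{bl}, where $\rho(k)\asymp k^{-\alpha}$, the optimal operator-norm rate of \citet{czz} then gives a squared error of order
\begin{equation}\label{eq:plugin}
p/n^2+N^{-2\alpha/(2\alpha+1)} .
\end{equation}
We are not aware of an earlier lower bound for these classes beyond the known-LD rate.

\subsection{Overview of the framework and contributions}

For a tuple $\bk=(k_1,\dots,k_j)$ of distances, with $j\ge0$, define
\begin{equation}\label{eq:psi}
v(\bk)=\frac p{n^2}\prod_{i=1}^j\frac{k_i}N,\qquad b(\bk)=\prod_{i=1}^j\rho(k_i)^2,\qquad \psi(\bk)=\min\{v(\bk),b(\bk)\}.
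\end{equation}
Let $\Psi$ be the supremum of $\psi(\bk)$ over all $j\ge0$ and all integers $N\le k_i\le p$. The empty tuple contributes $\min\{p/n^2,1\}$. A tuple stands for a chain of $j$ long-range correlations that joins two groups of causal variants. Such chains can change $h^2$ by about $b(\bk)^{1/2}$, and estimating their contribution costs a variance of about $v(\bk)$.

The rate results use the following condition. It allows unrestricted correlation, subject to (C1), at distances below $N^{1-a}$.

\begin{Assumption}\label{as}
For a fixed $a\in(0,1)$, $\rho(\lceil N^{1-a}\rceil)\le N^{-a}$.
\end{Assumption}

Our main result, Theorems~\ref{thm:upper} and~\ref{thm:lower}, is that for every profile satisfying Assumption~\ref{as},
\begin{equation}\label{eq:main}
c\,\Psi\ \le\ \cR\ \le\ C(\log n)^{C}\,\Psi .
\end{equation}
The two bounds and their proofs answer the three questions above.
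\begin{itemize}[itemsep=1pt]
\item Suppose $N^{1+\delta}\le p\le n^{2-\delta}$ for a fixed $\delta>0$. Uniformly consistent estimation is possible if and only if $\rho(\lceil N^{1+\epsilon}\rceil)\to0$ for every $\epsilon>0$ (Theorem~\ref{thm:cons}). This does not need Assumption~\ref{as}.
\item Suppose $\rho(k)\asymp k^{-\alpha}$ and $p\le n^2$. The known-LD rate is attainable if and only if $N\gtrsim\min\{p,(n^2/p)^{1/(2\alpha)}\}$ (Corollary~\ref{cor:poly}). For $\alpha\ge1/2$, the second term of \eqref{eq:plugin} can be removed entirely.
\item In the same setting with $N=n$, the minimax exponent is a piecewise linear function of $\log p/\log n$ with $2\lceil1/(2\alpha)\rceil-1$ pieces. The logarithmic gap in \eqref{eq:main} is absent when $\alpha\ge1/4$.
\end{itemize}

The estimator builds on known ideas: the moment estimators of \citet{kv}, the taper of \citet{czz}, and higher-order corrections to a pilot estimate \citep{robins08,ck}. Truncating such corrections according to a product of resolutions is due to \citet{robins08,robins17}. The lower bound is modelled on the information-percolation method of \citet{ab} and \citet{pw}, which compares noisy observations on a graph with erasures. Their bounds are suited to observations that each involve a few hidden variables, whereas one genotype vector involves all of them. Lemma~\ref{lem:perc} gives a comparison for this situation.

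\subsection{Organization and notation}

Section~\ref{sec:method} defines the estimator and bounds its risk. Section~\ref{sec:lower} gives the lower bound and the consistency criterion. Section~\ref{sec:examples} treats polynomial decay and approximate blocks. Section~\ref{sec:practice} covers confidence intervals, tuning and nearly singular blocks, and Section~\ref{sec:discuss} discusses limitations. The proofs are in the Supplementary Materials.

We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A matrix $B$ is $k$-banded if $B_{uv}=0$ whenever $|u-v|>k$. Unless stated otherwise, the constants $c,C,N_0$ and those implied by $\lesssim$ and $\asymp$ depend only on $\kappa$, $K$ and $a$. We put $J=\lceil3/a\rceil$.

\section{The multiscale similarity framework}\label{sec:method}
\subsection{The estimator}

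Keep $n_0=\lceil n/2\rceil$ phenotyped individuals. From the other genotypes form $J+1$ disjoint panels of size $m=\lfloor N/(3J+3)\rfloor$, with second-moment matrices $\widehat\Sigma^{(0)},\dots,\widehat\Sigma^{(J)}$. Given a weight matrix $W$ computed from the panels, compare phenotypic and genetic similarity as in \citet{he}:
\begin{equation}\label{eq:Q}
Q(W)=\frac1{n_0(n_0-1)}\sum_{i\ne i'}y_iy_{i'}\,x_i\T Wx_{i'},\qquad \widehat\sigma_y^2=\frac1{n_0}\sum_iy_i^2 .
\end{equation}
The estimator $\widehat h^2$ is $Q(W)/\widehat\sigma_y^2$ truncated to $[0,1]$. We set it to zero if it is undefined.

The mean of $Q(W)$ is $\mu\T(\E W)\mu$. Block whitening does not make this equal to $\theta^2$. For example, let $\Sigma$ be the identity except for a correlation $r$ between two variants on opposite sides of a boundary, and let one of them be the only causal variant. Then the population block weight is $W=\I$, and $\mu\T W\mu=(1+r^2)\theta^2$. We therefore aim to make $\E W$ close to $\Sigma^{-1}$, while allowing $W$ itself to be noisy.

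For an integer $w\ge1$, the grid $w\mathbb Z$ has $w$ shifts, each of which partitions $\{1,\dots,p\}$ into intervals. Let $\mathcal F_wZ$ be the average, over these partitions, of the block-diagonal part of $Z$. Then $(\mathcal F_wZ)_{uv}=(1-|u-v|/w)_+Z_{uv}$. The taper
\[
\cT_w=2\mathcal F_{2w}-\mathcal F_w
\]
leaves entries with $|u-v|\le w$ unchanged and removes those with $|u-v|\ge2w$.

\emph{Pilot.} Put $w_*=\lceil N^{1-a}\rceil$. The matrix $\cT_{w_*}\widehat\Sigma^{(0)}$ is a linear combination of terms $x_Ix_I\T$, where $x$ is a genotype in panel $0$ and $I$ is an interval. Delete the terms with $|x_I|^2>(mw_*)^{1/2}$ and call the result $\widetilde\Sigma$. Truncation of this kind is a standard protection against heavy tails \citep{minsker}. Put $M=\widetilde\Sigma^{-1}$.

\emph{Corrections.} Choose windows $w_0<\dots<w_r$ and define
\[
D_0=\widetilde\Sigma-\cT_{w_0}\Sigma,\qquad D_s=(\cT_{w_{s-1}}-\cT_{w_s})\Sigma\quad(1\le s\le r).
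\]
Let $\widehat D^{(t)}_s$ be the same matrix with $\Sigma$ replaced by $\widehat\Sigma^{(t)}$. A \emph{word} is a sequence $\bs=(s_1,\dots,s_j)\in\{0,\dots,r\}^j$ with $0\le j\le J$. For a set $\cA$ of words, put
\begin{equation}\label{eq:W}
\widehat W_\bs=M\widehat D^{(1)}_{s_1}M\cdots M\widehat D^{(j)}_{s_j}M,\qquad W=\sum_{\bs\in\cA}\widehat W_\bs ,
\end{equation}
where the empty word contributes $M$. If $w_r\ge p$, the sum over all words estimates the Neumann expansion of $\Sigma^{-1}$ around $M$ to order $J$. The set $\cA$ selects the terms that are worth estimating.

\subsection{The statistical property of the estimator}

For a word $\bs$ let
\[
v_\bs=\frac p{n^2}\prod_t\frac{w_{s_t}}N,\qquad b_\bs=\prod_{t:\,s_t\ge1}\rho(w_{s_t-1})^2 .
\]

\begin{Proposition}\label{prop}
Suppose that Assumption~\ref{as} holds, $p\le n^2$ and $N\ge N_0$. Let $w_0\ge N$ and $w_r\ge p$, and let $\cA$ contain the empty word. Then for every law in $\cP(\rho)$,
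\[
\{\E(\widehat h^2-h^2)^2\}^{1/2}\le C\sum_{\bs\in\cA}v_\bs^{1/2}+C\sum_{\bs\notin\cA}b_\bs^{1/2}.
\]
\end{Proposition}

Take the dyadic windows $w_s=2^sN$, stopping at the first one that is at least $p$, and take $\cA=\{\bs:v_\bs\le b_\bs\}$. This gives the upper bound. Write $\cK=\{2^sN:s\ge0,\ 2^sN<p\}$.

\begin{Theorem}\label{thm:upper}
Under Assumption~\ref{as},
\begin{equation}\label{eq:sum}
\cR^{1/2}\le C\sum_{j=0}^J\ \sum_{\bk\in\cK^j}\psi(\bk)^{1/2},
\end{equation}
and $\cR\le C(\log n)^{2J}\Psi$.
\end{Theorem}

The logarithm comes only from the number of terms in \eqref{eq:sum}. It disappears when the sum is comparable to its largest term.

\section{Lower bounds for heterogeneous effects}\label{sec:lower}

The next theorem shows that every term of \eqref{eq:sum} is unavoidable. It applies to all estimators, including those that do not use a similarity matrix.

\begin{Theorem}\label{thm:lower}
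For each $j\ge0$ there is $c_j>0$, depending only on $j$, such that
\[
\cR\ge c_j\,\psi(k_1,\dots,k_j)
\]
for every profile and all integers $N\le k_1,\dots,k_j\le p$. Under Assumption~\ref{as}, it follows that $\cR\ge c\Psi$.

These bounds remain true when $\cP(\rho)$ is restricted to Gaussian linear models. If $K$ exceeds an absolute constant, they also remain true when it is restricted to laws in which each variant is a standardized $\mathrm{Binomial}(2,1/2)$ genotype, with $h^2$ defined by the best linear predictor.
\end{Theorem}

The least favourable laws arrange the variants in $j+1$ interleaved layers. Consecutive layers are weakly correlated over distances $k_1,\dots,k_j$, and the phenotype is correlated with the first and last layers. Each variant carries a hidden sign. The heritability depends on whether the two ends reinforce or cancel each other through the chain. The difficulty is to show that the data do not reveal which case holds, although they may detect the signal at each end clearly.

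Let $\omega$ be a finite vector of signs, and let $I,I'$ be disjoint nonempty sets of its coordinates. Put $u=\omega_I/|I|^{1/2}$ and $u'=\omega_{I'}/|I'|^{1/2}$. A sample from the \emph{link} $(I,I')$ of strength $\tau$ is a vector
\begin{equation}\label{eq:link}
z=(z_I,z_{I'})\sim N\left(0,\begin{pmatrix}\I&\tau u{u'}\T\\ \tau u'u\T&\I\end{pmatrix}\right).
\end{equation}
An \emph{edge} of the link is a pair $e=(i,i')\in I\times I'$. Its sign is $\omega_e=\omega_i\omega_{i'}$.

\begin{Lemma}\label{lem:perc}
Let $0\le\tau\le1/10$ and $g=12\tau^2$. Independently of $\omega$, draw an integer $d\ge0$ with probability $(1-g)g^d$, and then draw $d$ independent uniform edges of the link. Let $z^*$ consist of these edges and their signs. Then, for every distribution of $\omega$ and every function $f$,
\[
\E\big[\{\E(f(\omega)\mid z)\}^2\big]\le\E\big[\{\E(f(\omega)\mid z^*)\}^2\big].
\]
\end{Lemma}

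Thus one sample, whatever its dimension, is no more informative than the exact signs of $O(\tau^2)$ random edges on average. The distribution of $\omega$ is arbitrary, so the lemma can be applied to all links and individuals in turn. The problem then reduces to whether a sparse random graph joins the two ends of the chain.

Letting $j$ be a large constant gives a criterion for consistency that holds for all profiles.

\begin{Theorem}\label{thm:cons}
Let $n\to\infty$ with $N^{1+\delta}\le p\le n^{2-\delta}$ for a fixed $\delta>0$, and let $\rho=\rho_n$ be any sequence of profiles. Then $\cR\to0$ if and only if $\rho_n(\lceil N^{1+\epsilon}\rceil)\to0$ for every $\epsilon>0$.
\end{Theorem}

In this regime, the range of LD that can be tolerated is set by the number of genotyped individuals. The impossibility result of \citet{vg} corresponds to the case $\rho\equiv1$.

\section{Heritability estimation for specific LD structures}\label{sec:examples}
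\subsection{Polynomially decaying LD}

Let $\rho(k)=\min\{1,Ak^{-\alpha}\}$ with fixed $A,\alpha>0$. In this subsection, constants may depend on $A$ and $\alpha$. Put $\lambda=2\alpha/(2\alpha+1)$ and
\[
r_j=\min\Big\{\frac p{n^2}\Big(\frac pN\Big)^j,\ \Big(\frac p{n^2N^j}\Big)^{\lambda}\Big\},\qquad j\ge1 .
\]

\begin{Corollary}\label{cor:poly}
Suppose $n\le p\le n^2$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The bounds \eqref{eq:main} hold with $\Psi\asymp p/n^2+\max_{j\ge1}r_j$.
\item If $\alpha\ge1/4$ or $p^{2+2\alpha}\ge n^2N$, then $\cR\asymp p/n^2+r_1$.
\item Along any sequence, $\cR=O(p/n^2)$ if and only if $\min\{p,(n^2/p)^{1/(2\alpha)}\}=O(N)$.
\end{enumerate}
The same conclusions hold if (C3) is replaced by $|\Sigma_{uv}|\le A|u-v|^{-\alpha-1}$ for $u\ne v$.
\end{Corollary}

Part (iii) gives the number of genotypes needed to match the known-LD rate. No supplementary genotypes are needed when $\alpha\ge1/2$.

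To see the phase transitions, take $N=n$ and $p=\lfloor n^{1+\delta}\rfloor$ with $0\le\delta\le1$. Then $\cR=n^{-e(\delta)+o(1)}$, where
\[
e(\delta)=\min\Big[1-\delta,\ \min_{j\ge1}\max\{1-(j+1)\delta,\ \lambda(j+1-\delta)\}\Big].
\]
Each integer $1\le j<1/(2\alpha)$ produces two breakpoints, at
\[
\delta=\frac{1-\lambda(j+1)}{j+1-\lambda}\qquad\text{and}\qquad\delta=\frac{1-\lambda(j+1)}{j-\lambda}.
\]
For example, $\alpha=1/4$ gives
\[
\cR\asymp\begin{cases}p^2/n^3,& n\le p\le n^{6/5},\\ p^{1/3}/n,& n^{6/5}\le p\le n^{3/2},\\ p/n^2,& n^{3/2}\le p\le n^2.\end{cases}
\]
The plug-in bound \eqref{eq:plugin} is never smaller than $n^{-1/3}$ in this example. In the middle regime our estimator uses windows as long as $n^2/p^{2/3}$, which exceeds the sample size when $p<n^{3/2}$. The sample covariance on such a window is singular. This supports the view of \citet{wanglin} that a useful weight matrix need not come from an accurate covariance estimate.

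\subsection{Approximate LD blocks}

Let $\cR_\epsilon$ be the minimax risk when (C3) is replaced by the following condition: $\Sigma$ is within $\epsilon$, in operator norm, of a block-diagonal matrix whose blocks consist of at most $N^{1-a}$ consecutive variants. The boundaries may be known or unknown.

\begin{Corollary}\label{cor:block}
If $N<p\le n^2$ and $0<\epsilon\le N^{-a}$, then
\[
\cR_\epsilon\asymp\max_{j\ge0}\ \min\Big\{\frac p{n^2}\Big(\frac pN\Big)^j,\ \epsilon^{2j}\Big\}.
\]
\end{Corollary}

When $p/N\to\infty$, between-block correlation therefore leaves the rate unchanged exactly if $\epsilon=O(\sqrt p/n)$. If $\epsilon^2\le p^2/(n^2N)$, the risk is of order $p/n^2+\epsilon^2$, so no method can remove an error of order $\epsilon$. For larger $\epsilon$, part of that error can be removed.

\section{Practical implementation}\label{sec:practice}
\subsection{Confidence intervals}

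\citet{wanglin} leave rigorous inference as an open problem. For the estimator \eqref{eq:Q}, it is available when long-range LD is negligible relative to the sampling error. Define
\[
\widehat s^{\,2}=\frac2{n_0^4}\sum_{i\ne i'}(y_iy_{i'}\,x_i\T Wx_{i'})^2 .
\]

\begin{Theorem}\label{thm:clt}
Let $n\to\infty$ with $p/n\to\infty$ and $p\le n^2$. Suppose that Assumption~\ref{as} holds and that $\rho(w)=o(\sqrt p/n)$ for some $w=o(N)$. Choose a panel size $m=o(N)$ with $m\ge N/\log N$, $w/m\to0$ and $mp/n^2\to\infty$. Fill the panels with unphenotyped individuals first, and use all remaining phenotyped individuals in \eqref{eq:Q}. Take the single window $w_0=w$, and let $\cA$ contain all words.

Consider any sequence of laws in $\cP(\rho)$ such that $y=x\T\beta+\varepsilon$ with independent noise, $\limsup h^2<1$ and $\sup_{|u|=1}\E(u\T x)^8=O(1)$. Then
\[
\frac{Q(W)-Q(\Sigma^{-1})}{\widehat s}\to0\ \text{ in probability},\qquad \frac{Q(W)-h^2\widehat\sigma_y^2}{\widehat s}\to N(0,1)\ \text{ in distribution}.
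\]
\end{Theorem}

So $\{Q(W)\pm1.96\,\widehat s\}/\widehat\sigma_y^2$ is an asymptotic $95\%$ interval, and it is asymptotically the interval that \eqref{eq:Q} gives with known LD. For polynomial decay, the condition on $w$ can be met whenever $N^{-\alpha}=o(\sqrt p/n)$, and hence for every $\alpha\ge1/2$.

\subsection{Unknown profile}

The estimator is a finite sum of matrix products, and it uses $\rho$ only through $\cA$. The method of \citet{lepski} removes this dependence. Use the dyadic windows, and let $t$ run over $2^up/n^2$, $u=0,1,\dots$, up to the first value that is at least $2^J$. Let $\widehat h_t^2$ be the estimator with $\cA=\{\bs:v_\bs\le t\}$. Let $\widehat t$ be the smallest $t$ such that
\[
|\widehat h^2_t-\widehat h^2_{t'}|\le2(\log n)^{J+1}\sqrt{t'}\qquad\text{for all }t'\ge t .
\]
This procedure requires only the constant $a$.

\begin{Corollary}\label{cor:adapt}
Suppose that Assumption~\ref{as} holds, $p\le n^2$ and $N\ge N_0$. For every law in $\cP(\rho)$, with probability at least $1-C/\log n$,
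\[
(\widehat h^2_{\widehat t}-h^2)^2\le C(\log n)^{2J+2}\Psi .
\]
\end{Corollary}

\subsection{Nearly singular blocks}

Dense genotyping makes LD nearly singular within blocks. The block whitening used in SMILE can be applied first to deal with this. Fix a known partition into blocks of at most $N^{1-a}$ consecutive variants, and let $\Lambda$ be the unknown block-diagonal part of $\Sigma$.

\begin{Corollary}\label{cor:sing}
Under Assumption~\ref{as}, the bounds of Theorem~\ref{thm:upper} hold over all laws for which $\Lambda$ is invertible, $(\Lambda^{-1/2}x,y)$ has a law in $\cP(\rho)$, and $\Lambda^{-1/2}x$ has sub-Gaussian norm at most $K$. The constants do not depend on the eigenvalues of $\Lambda$.
\end{Corollary}

\section{Discussion}\label{sec:discuss}

Under (C1)--(C3) and Assumption~\ref{as}, the cost of unknown LD is determined by chains of correlations whose ranges are at least the genotyped sample size. Correlation at shorter range does not affect the rate, provided that the weight matrix accounts for it across block boundaries.

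Several questions remain. We have not determined the logarithmic factors for general profiles, or for polynomial decay with $\alpha<1/4$ and $p^{2+2\alpha}<n^2N$. Without Assumption~\ref{as} we have the lower bounds and the consistency criterion, but no matching rate. Corollary~\ref{cor:sing} allows near-singularity within blocks but not across them, and (C2) excludes very rare variants. The results are theoretical. We have not examined the finite-sample cost of splitting the genotypes into panels.

\appendix
\begin{center}\bigskip{\Large\bf Supplementary Materials}\end{center}

\section{Proofs of Main Theorems}

In the proofs of upper bounds we scale $y$ so that $\E y^2=1$. Then $\theta^2=h^2$ and $|\mu|^2\le\kappa$. For a random $p\times p$ matrix $F$ define
\[
[F]^2=\sup_{|u|=1}\max\{\E|Fu|^2,\ \E|F\T u|^2\}.
\]
This is a norm, and it equals $\|F\|$ for deterministic $F$. Conditioning shows that $[F_1F_2]\le[F_1][F_2]$ for independent $F_1$ and $F_2$. Also $\E\|F\|_F^2\le p[F]^2$. The next two lemmas are proved in Section~\ref{sec:aux}.

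\begin{Lemma}\label{lem:mom}
For every law in $\cP(\rho)$ the following hold.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\|\cT_wZ\|\le3\|Z\|$ for all $Z$, and $\|\Sigma-\cT_w\Sigma\|\le4\kappa\rho(w)$.
\item If $\Xi=\cT_w(\widehat\Sigma^{(t)}-\Sigma)$, then $[\Xi]^2\le Cw/m$, and $\E(u\T\Xi u')^2\le C|u|^2|u'|^2/m$ for fixed $u,u'$.
\item If $F$ is independent of the $n_0\ge n/2$ individuals in \eqref{eq:Q}, then $\E Q(F)=\mu\T(\E F)\mu$ and
\[
\Var\,Q(F)\le\Var(\mu\T F\mu)+C[F]^2p/n^2 .
\]
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{lem:pilot}
Suppose that Assumption~\ref{as} holds, $p\le n^2$, $N\ge N_0$ and $m\ge N/\log N$. With probability at least $1-1/N$, we have $\|\widetilde\Sigma-\Sigma\|\le N^{-a/3}$ and $\|\widetilde\Sigma\|,\|M\|\le2\kappa$.
\end{Lemma}

\subsection{Proof of Proposition~\ref{prop} and Theorem~\ref{thm:upper}}

\paragraph{Step 1: variance of one word.}
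Condition on a pilot with $\|\widetilde\Sigma\|,\|M\|\le2\kappa$. This step holds for any windows and any $m$, with constants depending on $J$. The panels are independent, so
\[
\E\widehat W_\bs=W_\bs:=MD_{s_1}M\cdots MD_{s_j}M .
\]
Lemma~\ref{lem:mom}(i) and (ii) give $\|D_s\|\le C$ and $[\widehat D_s^{(t)}]^2\le C(1+w_s/m)$. Hence $[\widehat W_\bs]^2\le C\Pi_\bs$, where $\Pi_\bs=\prod_t(1+w_{s_t}/m)$. Next, telescope:
\[
\widehat W_\bs-W_\bs=\sum_{t=1}^j\big(M\widehat D^{(1)}_{s_1}\cdots\widehat D^{(t-1)}_{s_{t-1}}M\big)\big(\widehat D^{(t)}_{s_t}-D_{s_t}\big)\big(MD_{s_{t+1}}\cdots D_{s_j}M\big).
\]
In each summand the left factor is independent of the middle one, and the right factor is deterministic and bounded. The second bound of Lemma~\ref{lem:mom}(ii), followed by part (iii), gives
\begin{equation}\label{eq:word}
\Var(\mu\T\widehat W_\bs\mu)\le\frac Cm\Pi_\bs,\qquad \Var\,Q(\widehat W_\bs)\le C\Big(\frac1m+\frac p{n^2}\Big)\Pi_\bs .
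\end{equation}
In the proposition, $m\asymp N\le w_s$ and $1/N\le p/n^2$. So $\Var\,Q(\widehat W_\bs)\le Cv_\bs$.

\paragraph{Step 2: bias.}
With $D=\widetilde\Sigma-\Sigma$, iteration of $\Sigma^{-1}=M+MD\Sigma^{-1}$ gives
\begin{equation}\label{eq:neumann}
\Sigma^{-1}=\sum_{j=0}^J(MD)^jM+(MD)^{J+1}\Sigma^{-1}.
\end{equation}
On the event of Lemma~\ref{lem:pilot}, the last term has norm at most $C/N$. Since $w_r\ge p$, we have $D=\sum_sD_s$, so the first term is the sum of $W_\bs$ over all words. Lemma~\ref{lem:mom}(i) gives $\|D_s\|\le8\kappa\rho(w_{s-1})$ for $s\ge1$, and hence $\|W_\bs\|\le Cb_\bs^{1/2}$. By Minkowski's inequality, conditionally on such a pilot,
\[
\{\E(Q(W)-\theta^2)^2\}^{1/2}\le C\sum_{\bs\in\cA}v_\bs^{1/2}+C\sum_{\bs\notin\cA}b_\bs^{1/2}+C/N .
\]

\paragraph{Step 3: conclusion.}
Considering the cases $\widehat\sigma_y^2\ge1/2$ and $\widehat\sigma_y^2<1/2$ shows that
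\begin{equation}\label{eq:ratio}
|\widehat h^2-h^2|\le2|Q(W)-\theta^2|+2|\widehat\sigma_y^2-1| .
\end{equation}
The last term has mean square at most $C/n$. Failure of the pilot adds at most $1/N$ to the risk. These errors are absorbed by the term $v_\bs=p/n^2$ of the empty word, which proves the proposition.

Theorem~\ref{thm:upper} is trivial if $p>n^2$ or $N<N_0$, because $\cR\le1$ and $\psi(\emptyset)\ge c$ in those cases. Otherwise use the dyadic windows and $\cA=\{\bs:v_\bs\le b_\bs\}$. Map a word $\bs$ to the tuple $\bk=(w_{s_t-1}:s_t\ge1)$, whose entries lie in $\cK$. Then
\begin{equation}\label{eq:map}
b_\bs=b(\bk),\qquad v_\bs\le2^Jv(\bk),
\end{equation}
and at most $2^{J+1}$ words give the same tuple. This proves \eqref{eq:sum}. The second claim follows from $|\cK|\le1+\log_2n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume $b(\bk)>0$. We may also assume $N\ge j+1$. Otherwise the case $j=0$ gives $\cR\ge c_0/n\ge c_0/j$, which suffices because $\psi\le1$.

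\paragraph{Step 1: the laws.}
Let $q$ and $\ell_i$ be the largest powers of two not exceeding $p/(j+1)$ and $k_i/(j+1)$, respectively. Then $\ell_i$ divides $q$, and
\begin{equation}\label{eq:sizes}
q\ge\frac p{2j+2},\qquad \ell_i\ge\frac{k_i}{2j+2}\ge\frac N{2j+2}.
\end{equation}
For $0\le i\le j$ and $1\le u\le q$, give the label $(i,u)$ to the variant at position $(u-1)(j+1)+i+1$. Layer $i$ consists of the variants $(i,\cdot)$. Unlabelled variants are independent standard normals. Add two vertices $\sL$ and $\sR$. Give all labelled variants and these two vertices independent uniform signs $\omega$.

Let $t_j\le\min\{1/10,1/(j+1)\}$ be a small constant, to be fixed in Step 3. Put
\[
t=t_j\min\{1,v(\bk)/b(\bk)\}^{1/(2j+4)},\qquad \tau_0=t,\qquad \tau_i=t\rho(k_i)\quad(1\le i\le j).
\]
Then
\begin{equation}\label{eq:tau}
\tau_0^4\prod_{i=1}^j\tau_i^2=t_j^{2j+4}\,\psi(\bk).
\end{equation}
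Two \emph{end links} of strength $\tau_0$ join $\{\sL\}$ to layer $0$ and layer $j$ to $\{\sR\}$. For each $1\le i\le j$, split $\{1,\dots,q\}$ into intervals $U$ of length $\ell_i$. For each $U$, an \emph{inner link of type $i$} and strength $\tau_i$ joins $\{i-1\}\times U$ to $\{i\}\times U$. Every labelled variant lies in exactly two links.

To generate an individual, draw an independent sample \eqref{eq:link} from every link. Each labelled variant is the sum of its two coordinates divided by $\sqrt2$, and $y=(z_\sL+z_\sR)/\sqrt2$. Given $\omega$, the pair $(x,y)$ is Gaussian with unit variances. It therefore follows a linear model with independent Gaussian noise.

We have $\Sigma=\I+\frac12\sum_{i=1}^j\tau_iG_i$, where $G_i$ is the sum of $u{u'}\T+u'u\T$ over the links of type $i$, with $u,u'$ extended by zeros. The matrix $G_i$ has norm one and is $k_i$-banded. Matrices $G_i$ with indices of the same parity act on disjoint coordinates. Hence any partial sum of $\frac12\sum_i\tau_iG_i$ has norm at most the largest $\tau_i$ that it contains. In particular $\|\Sigma-\I\|\le1/10$, which gives (C1). Deleting the terms with $k_i>k$ gives a $k$-banded matrix within $\rho(k)$ of $\Sigma$, which is (C3). Condition (C2) holds because $K\ge3$.

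Let $\phi_i$ be the unit vector equal to $\omega/\sqrt q$ on layer $i$ and to zero elsewhere. Then $G_i\phi_i=\phi_{i-1}$ and $G_i\phi_{i-1}=\phi_i$. So $\Sigma$ acts on the span of $\phi_0,\dots,\phi_j$ as the tridiagonal matrix $H$ with unit diagonal and off-diagonal entries $\tau_i/2$. Also $\mu=\frac12\tau_0(\omega_\sL\phi_0+\omega_\sR\phi_j)$. Therefore
\begin{equation}\label{eq:gap}
h^2=\frac{\tau_0^2}4\big\{(H^{-1})_{00}+(H^{-1})_{jj}\big\}+\Delta\,\omega_\sL\omega_\sR,\qquad \Delta=\frac{\tau_0^2}2(H^{-1})_{0j}.
\end{equation}
Cramer's rule gives $|(H^{-1})_{0j}|=\prod_{i=1}^j(\tau_i/2)/\det H$, and $0<\det H\le1$ by Hadamard's inequality. By \eqref{eq:tau},
\begin{equation}\label{eq:Delta}
\Delta^2\ge4^{-j-1}t_j^{2j+4}\psi(\bk).
\end{equation}

\paragraph{Step 2: reduction to a random graph.}
Give the statistician $2n$ phenotyped individuals among $2N$. The doubling is needed only in Step 4. Also give all the link samples separately, except for the coordinates $z_\sL$ and $z_\sR$ of unphenotyped individuals. Without those coordinates, an end-link sample is standard normal and independent of $\omega$. The informative data are thus $2n$ samples from each end link and $2N$ from each inner link. They are independent given $\omega$.

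Replace these samples, one at a time, by the observations $z^*$ of Lemma~\ref{lem:perc}. At each replacement, apply the lemma to the conditional law of $\omega$ given all the other observations. This shows that $\E[\{\E(\omega_\sL\omega_\sR\mid\text{data})\}^2]$ does not decrease.

After all replacements, the data are a random set of edges, independent of $\omega$, together with their signs. Suppose these edges do not connect $\sL$ to $\sR$. Flipping all signs in the component of $\sL$ then preserves the data and reverses $\omega_\sL\omega_\sR$, so the conditional mean is zero. Consequently, for the original data,
\begin{equation}\label{eq:conn}
\E\big[\{\E(\omega_\sL\omega_\sR\mid\text{data})\}^2\big]\le\Pr(\sL\leftrightarrow\sR).
\end{equation}

\paragraph{Step 3: counting paths.}
Consider a link $(I,I')$ with $\nu$ samples. The number of edges drawn from it is negative binomial, with $d$th factorial moment $\nu(\nu+1)\cdots(\nu+d-1)\{g/(1-g)\}^d$. Here $g/(1-g)\le14\tau^2$. By a union bound over the draws, $d$ given distinct edges are all drawn with probability at most
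\begin{equation}\label{eq:edges}
\prod_{i=0}^{d-1}\frac{14(\nu+i)\tau^2}{|I||I'|}.
\end{equation}
Different links are independent. We sum the resulting bound over self-avoiding paths from $\sL$ to $\sR$, assigning the factors of \eqref{eq:edges} to the edges in the order in which they are traversed.

A path uses exactly one edge of each end link. There are $q$ choices for its first edge, and its last edge is determined by the preceding vertex. Together these contribute $q(28n\tau_0^2/q)^2$.

In between, the layer index performs a walk with steps $\pm1$ from $0$ to $j$. There are at most $2^L$ such walks with $L\ge j$ steps. Given the walk, a step of type $i$ has at most $\ell_i$ possible endpoints. The first step of type $i$ is the first edge used in its link, so it contributes at most $28N\tau_i^2/\ell_i$. A self-avoiding path uses fewer than $2\ell_i$ edges of any link of type $i$. By \eqref{eq:sizes}, every other step therefore contributes at most
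\[
\frac{14(2N+2\ell_i)\tau_i^2}{\ell_i}\le28(2j+3)t_j^2\le\frac14
\]
when $t_j$ is small. Using \eqref{eq:sizes} and \eqref{eq:tau},
\[
\Pr(\sL\leftrightarrow\sR)\le\frac{(28n\tau_0^2)^2}q\ \prod_{i=1}^j\frac{28N\tau_i^2}{\ell_i}\ \sum_{L\ge j}2^L4^{-(L-j)}\le C_j\,t_j^{2j+4}\,\frac{\psi(\bk)}{v(\bk)},
\]
where $C_j$ depends only on $j$. Since $\psi\le v$, we can fix $t_j$ so that this is at most $1/2$. By \eqref{eq:gap} and \eqref{eq:conn}, the Bayes risk for $h^2$ is at least $\Delta^2/2$. Now \eqref{eq:Delta} proves the bound for Gaussian linear models.

Under Assumption~\ref{as}, a tuple with $j>J$ has $\psi(\bk)\le N^{-2aJ}\le\psi(\emptyset)$. Hence $\Psi$ is attained with $j\le J$, and $\cR\ge(\min_{j\le J}c_j)\Psi$.

\paragraph{Step 4: biallelic genotypes.}
From two Gaussian individuals $(x',y')$ and $(x'',y'')$ form
\[
\bar x=(\sgn x'+\sgn x'')/\sqrt2,\qquad\bar y=(y'+y'')/\sqrt2 .
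\]
Each coordinate of $\bar x$ is a standardized $\mathrm{Binomial}(2,1/2)$ variable. The new data are a function of the doubled data, so Steps 2 and 3 apply unchanged. By the arcsine formula for Gaussian signs, $\Cov(\bar x)$ has the same form as $\Sigma$, with $\tau_i$ replaced by
\[
\frac{4\ell_i}\pi\arcsin\frac{\tau_i}{2\ell_i}\in\Big[\frac2\pi\tau_i,\ \tau_i\Big].
\]
Also $\E(\bar x\bar y)=(2/\pi)^{1/2}\mu$. Thus (C1) and (C3) still hold, and so do \eqref{eq:gap} and \eqref{eq:Delta} with modified constants.

For (C2) we use an argument of \citet{bk}. Write $x'=\sqrt{0.9}\,\zeta+\xi$, with independent $\zeta\sim N(0,\I)$ and $\xi\sim N(0,\Sigma-0.9\I)$. Given $\xi$, the signs are independent, so the conditionally centered part of $u\T\sgn x'$ has fourth moment at most $C|u|^4$. The conditional mean is a centered $|u|$-Lipschitz function of $\xi$, and Gaussian concentration gives the same bound for it. So (C2) holds with an absolute constant. \qed

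\subsection{Proof of Theorem~\ref{thm:cons}}

For necessity, monotonicity allows us to take $\epsilon<\delta$. Apply Theorem~\ref{thm:lower} with $j=\lceil1/\epsilon\rceil$ and all $k_i=\lceil N^{1+\epsilon}\rceil$. Then $v(\bk)\ge n^{-1}N^{\epsilon j}\ge1$, so $\cR\ge c_j\rho_n(\lceil N^{1+\epsilon}\rceil)^{2j}$.

For sufficiency, let $J$ now be any fixed positive integer. Use $\widetilde\Sigma=\kappa\I$, the single window $w_0=\lceil N^{1+\delta/(4J)}\rceil$, and all words. Since $N\le n^2$, \eqref{eq:word} gives $\Var\,Q(W)=O(n^{-\delta}N^{\delta/4})\to0$. Next, $\E W=\sum_{j\le J}(MD_0)^jM$ and $\|D_0-D\|\le4\kappa\rho_n(w_0)\to0$. Here $MD=\I-\Sigma/\kappa$, so by \eqref{eq:neumann} the bias is at most $(1-\kappa^{-2})^{J+1}+o(1)$. By \eqref{eq:ratio}, $\limsup\cR\le4(1-\kappa^{-2})^{2J+2}$. Let $J\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

Since $m=o(N)$, we have $n_0/n\to1$. Condition on a pilot in the event of Lemma~\ref{lem:pilot}, and put $F=W-\Sigma^{-1}$. As $\|D_0-D\|\le4\kappa\rho(w)$, \eqref{eq:neumann} gives $\|\E F\|\le C\{\rho(w)+1/N\}=o(\sqrt p/n)$. By \eqref{eq:word}, $\Var(\mu\T F\mu)\le C/m=o(p/n^2)$. Moreover,
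\[
[\widehat D_0^{(t)}]\le N^{-a/3}+4\kappa\rho(w)+C(w/m)^{1/2}\to0
\]
and $\|M-\Sigma^{-1}\|\to0$, so $[F]\to0$. Lemma~\ref{lem:mom}(iii) now gives $Q(F)=o_P(\sqrt p/n)$.

Let $\zeta=y\Sigma^{-1/2}x$, $\bar\zeta=\zeta-\E\zeta$ and $\Gamma=\Cov(\zeta)$. The vectors $(x\T\beta)\Sigma^{-1/2}x$ and $\varepsilon\Sigma^{-1/2}x$ are uncorrelated, so $(1-h^2)\I\preceq\Gamma\preceq K\I$. Hence $\tr\Gamma^2\asymp p$. The moment assumptions and the independence of $\varepsilon$ give $\E(u\T\zeta)^4=O(1)$ uniformly over unit vectors $u$. It follows that $\E(\zeta_1\T\zeta_2)^4$ and $\E(\bar\zeta_1\T\bar\zeta_2)^4$ are $O(p^2)$.

The statistic $Q(\Sigma^{-1})$ is the $U$-statistic with kernel $\zeta_1\T\zeta_2$. Its mean is $h^2$, and its linear Hoeffding component is $O_P(n^{-1/2})$. Its degenerate component has kernel $\bar\zeta_1\T\bar\zeta_2$. The ratio in result (P4) of Section~\ref{sec:prelim} is
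\[
\frac{\tr\Gamma^4+O(p^2/n)}{(\tr\Gamma^2)^2}=O(1/p+1/n)\to0 .
\]
As $\widehat\sigma_y^2-1=O_P(n^{-1/2})$ and $p/n\to\infty$, we obtain
\[
\frac{n_0\{Q(W)-h^2\widehat\sigma_y^2\}}{(2\tr\Gamma^2)^{1/2}}\to N(0,1).
\]
It remains to show that $n_0^2\widehat s^{\,2}/(2\tr\Gamma^2)\to1$ in probability. The average of $(\zeta_i\T\zeta_{i'})^2$ over $i\ne i'$ has mean $\tr\Gamma^2+O(1)$ and variance $O(p^2/n)$. The average of $(y_iy_{i'}x_i\T Fx_{i'})^2$ has mean at most $C\E\|F\|_F^2\le Cp[F]^2=o(p)$. The triangle inequality completes the proof. \qed

\subsection{Proofs of the corollaries}

\paragraph{Corollary~\ref{cor:poly}.}
For bounded $N$ there is nothing to prove. For large $N$, Assumption~\ref{as} holds with $a=\alpha/(2+2\alpha)$, and $\rho(k)=Ak^{-\alpha}$ for $k\ge N$. If $N>p$, then $\cR\asymp\Psi=p/n^2\ge r_j$ and all claims hold. So assume $N\le p$.

For fixed $j$, $\psi(\bk)$ depends only on $P=\prod_ik_i$, and
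\[
\psi(\bk)\asymp\min\Big\{\frac{pP}{n^2N^j},\ P^{-2\alpha}\Big\}\le\Big(\frac p{n^2N^j}\Big)^\lambda .
\]
The product $P$ takes every value in $[N^j,p^j]$ up to a factor of two. The two terms are equal at $P_j=(n^2N^j/p)^{1/(2\alpha+1)}$. If $P_j\ge N^j$, the maximum over $P$ is of order $r_j$. Otherwise both this maximum and $r_j$ are $O(p/n^2)$. For $j>J$ we have $r_j\le1/N$. This proves (i).

The terms of \eqref{eq:sum} with $j=1$ first increase and then decrease geometrically. Their sum is therefore $O\{(p/n^2+r_1)^{1/2}\}$. The terms with $j\ge2$ have sum $O(N^{-2\alpha})$, which is $O(\sqrt p/n)$ if $\alpha\ge1/4$. If $p^{2+2\alpha}\ge n^2N$, then $r_1=\{p/(n^2N)\}^\lambda$, and those terms have sum $O\{(\log n)^JN^{-\lambda/2}r_1^{1/2}\}=O(r_1^{1/2})$. This proves (ii).

For (iii), note that
\[
\frac{r_1}{p/n^2}=\min\Big\{\frac pN,\ \Big(\frac{n^2}{pN^{2\alpha}}\Big)^{1/(2\alpha+1)}\Big\},
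\]
which gives necessity. If $p=O(N)$, then \eqref{eq:sum} has boundedly many terms, each $O(\sqrt p/n)$. If $N^{-\alpha}=O(\sqrt p/n)$, we use that its terms with $j\ge1$ sum to $O(N^{-\alpha})$. This gives sufficiency.

The entrywise class satisfies (C3) with $\rho(k)=\min\{1,2Ak^{-\alpha}/\alpha\}$, by the row-sum bound. Conversely, in the lower-bound construction a nonzero off-diagonal entry at distance at most $k_i$ has size $\tau_i/(2\ell_i)\le(j+1)t_jAk_i^{-\alpha-1}\le Ak_i^{-\alpha-1}$. So those laws belong to the entrywise class. \qed

\paragraph{Corollary~\ref{cor:block}.}
The class is contained in $\cP(\rho)$, where $\rho(k)=\epsilon$ for $k\ge N^{1-a}$ and $\rho(k)=1$ otherwise. Apply Proposition~\ref{prop} with the two windows $w_0=N$ and $w_1=p$, and with $\cA=\{\bs:v_\bs\le b_\bs\}$. The number of words is bounded, which gives the upper bound. For the lower bound, take all $k_i=p$ in Theorem~\ref{thm:lower}. The laws in its proof satisfy $\|\Sigma-\I\|\le\epsilon$, so they lie in the class for any block boundaries. \qed

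\paragraph{Corollary~\ref{cor:adapt}.}
Let $t_*$ be the smallest grid value that is at least $2^J\Psi$, so that $t_*\le2^{J+1}\Psi$. Take $t\ge t_*$. By \eqref{eq:map}, an omitted word has $v(\bk)>\Psi$, and hence $b_\bs\le\Psi\le t$. Proposition~\ref{prop} gives $\E(\widehat h^2_t-h^2)^2\le C(\log n)^{2J}t$. There are $O(\log n)$ grid values. By Chebyshev's inequality, with probability at least $1-C/\log n$, we have $|\widehat h_t^2-h^2|\le(\log n)^{J+1}\sqrt t$ for all $t\ge t_*$. On this event $\widehat t\le t_*$, and so $|\widehat h^2_{\widehat t}-h^2|\le3(\log n)^{J+1}\sqrt{t_*}$. \qed

\paragraph{Corollary~\ref{cor:sing}.}
We may assume that $p\le n^2$ and $N$ is large. Let $d\le N^{1-a}$ be the largest block size. Compute the blockwise second-moment matrix $\widehat\Lambda$ from one further panel of size proportional to $N$. By (P3), $\Lambda/2\preceq\widehat\Lambda\preceq2\Lambda$ with probability at least $1-1/N$. Condition on this event.

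The block-diagonal matrix $\widehat\Lambda^{-1/2}\Lambda^{1/2}$ has squared singular values in $[1/2,2]$. Hence $(\widehat\Lambda^{-1/2}x,y)$ satisfies (C1)--(C3) with $2\kappa$ in place of $\kappa$, and with the profile equal to $\rho(k-2d)$ for $k>2d$ and to one otherwise. It has the same heritability as $(x,y)$. The new profile satisfies Assumption~\ref{as} with $a/2$ in place of $a$. Apply Proposition~\ref{prop} with $w_s=2^sN+2d$. This gives \eqref{eq:sum} with a larger $J$. The extra terms have sum at most $C(\log n)^CN^{-3}$, which is absorbed by the empty tuple. \qed

\section{Proofs of Auxiliary Lemmas}\label{sec:aux}

\subsection{Proof of Lemma~\ref{lem:perc}}

Subtracting a constant from $f$ changes both sides equally, so assume $\E f(\omega)=0$. Let $\E_0$ and $\|\cdot\|_{L^r}$ refer to the standard Gaussian law of $z$. By (P1), the likelihood ratio of \eqref{eq:link} with respect to that law is
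\[
L_\omega(z)=\sum_{d\ge0}\tau^d\,h_d(u\T z_I)\,h_d({u'}\T z_{I'}).
\]
Put $\bar L=\E_\omega L_\omega$ and $\Phi=\E_\omega\{f(\omega)L_\omega\}$. Then $\Phi=\sum_{d\ge1}\tau^d\Phi_d$, where
\[
\Phi_d=\E_\omega\{f(\omega)h_d(u\T z_I)h_d({u'}\T z_{I'})\}
\]
lies in the Gaussian chaos of degree $2d$. The left side of the lemma equals $\E_0(\Phi^2/\bar L)$. By the Cauchy--Schwarz inequality and hypercontractivity,
\begin{equation}\label{eq:holder}
\E_0\frac{\Phi^2}{\bar L}\le\|\bar L^{-1}\|_{L^2}\,\|\Phi\|_{L^4}^2\le\|\bar L^{-1}\|_{L^2}\sum_{d\ge1}(9\tau^2)^d\|\Phi_d\|_{L^2}^2 .
\end{equation}
The covariance in \eqref{eq:link} has eigenvalues $1+\tau$ and $1-\tau$, and all others equal one. Jensen's inequality and a Gaussian integral give
\[
\E_0\bar L^{-2}\le\E_\omega\E_0L_\omega^{-2}=(1-\tau^2)^{3/2}(1-9\tau^2)^{-1/2}\le1.1 .
\]

Let $\widetilde\omega$ be an independent copy of $\omega$, with unit vectors $\widetilde u$ and $\widetilde u'$. For a uniform edge $e$, we have $(u\T\widetilde u)({u'}\T\widetilde u')=\E_e(\omega_e\widetilde\omega_e)$. Hence, for independent uniform edges $e_1,\dots,e_d$, (P1) gives
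\[
\|\Phi_d\|_{L^2}^2=\E_{\omega,\widetilde\omega}\big[f(\omega)f(\widetilde\omega)\{\E_e(\omega_e\widetilde\omega_e)\}^d\big]=\E_{e_1,\dots,e_d}\big[\{\E_\omega(f(\omega)\,\omega_{e_1}\cdots\omega_{e_d})\}^2\big].
\]
Inside $\E_\omega$, replace $f$ by its conditional mean given $\omega_{e_1},\dots,\omega_{e_d}$, and apply the Cauchy--Schwarz inequality. This gives
\[
\|\Phi_d\|_{L^2}^2\le V_d:=\E_{e_1,\dots,e_d}\,\E_\omega\big[\{\E(f\mid\omega_{e_1},\dots,\omega_{e_d})\}^2\big].
\]
For $d\ge1$ we have $(1-g)g^d\ge0.88\cdot\frac43(9\tau^2)^d\ge1.1(9\tau^2)^d$. So \eqref{eq:holder} is at most $\sum_{d\ge1}(1-g)g^dV_d$, which is the right side of the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:mom}}

(i) Taking a block-diagonal part does not increase the operator norm, so $\|\cT_wZ\|\le3\|Z\|$. If $B$ is $w$-banded, then $\Sigma-\cT_w\Sigma=(\Sigma-B)-\cT_w(\Sigma-B)$. Now use (C3).

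(ii) Fix a partition into intervals $I$ of length at most $2w$, and let $Z$ be the block-diagonal part of $xx\T$. By (C1), (C2) and the Cauchy--Schwarz inequality,
\[
\E|Zu|^2=\sum_I\E\{|x_I|^2(x_I\T u_I)^2\}\le2wK\kappa^2|u|^2 .
\]
By Minkowski's inequality,
\[
\{\E(u\T Zu')^2\}^{1/2}\le\sum_IK^{1/2}\kappa\,|u_I||u'_I|\le K^{1/2}\kappa\,|u||u'| .
\]
Centering and averaging $m$ independent copies divides both second-moment bounds by $m$. The matrix $\Xi$ is a linear combination of such averages, with coefficients whose absolute values sum to three.

(iii) Condition on $F$. Put $F_0=(F+F\T)/2$ and $\Gamma_0=\Cov(yx)$, which satisfies $\Gamma_0\preceq K\kappa\I$. The conditional mean of $Q(F)$ is $\mu\T F\mu$. By the Hoeffding decomposition, its conditional variance is
\[
\frac4{n_0}\mu\T F_0\Gamma_0F_0\mu+\frac2{n_0(n_0-1)}\tr(F_0\Gamma_0F_0\Gamma_0).
\]
The expectation of this is at most $C[F]^2(1/n+p/n^2)$, and $p\ge n$. \qed

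\subsection{Proof of Lemma~\ref{lem:pilot}}

Put $R=(mw_*)^{1/2}$. For an interval $I$ of length at most $2w_*$, let $Z_I=x_Ix_I\T\mathbf 1\{|x_I|^2\le R\}$. As in the preceding proof, $\|\E(|x_I|^2x_Ix_I\T)\|\le Cw_*$. Therefore
\[
\|\E Z_I-\Sigma_{II}\|\le Cw_*/R,\qquad\|\E Z_I^2\|\le Cw_*,\qquad\|Z_I-\E Z_I\|\le R .
\]
There are at most $p^2\le N^4$ intervals. By (P2) and a union bound, with probability at least $1-1/N$, the panel average of every $Z_I$ is within $C(w_*/m)^{1/2}\log N$ of $\Sigma_{II}$. The norm of a block-diagonal matrix is the largest norm of its blocks. With Lemma~\ref{lem:mom}(i) and Assumption~\ref{as}, this gives
\[
\|\widetilde\Sigma-\Sigma\|\le C(w_*/m)^{1/2}\log N+4\kappa N^{-a}\le CN^{-a/2}(\log N)^{3/2}.
\]
For large $N$ this is at most $N^{-a/3}\le1/(2\kappa)$. The bounds on $\widetilde\Sigma$ and $M$ follow from (C1). \qed

\section{Preliminary results}\label{sec:prelim}

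We use the following published results.
\begin{enumerate}[label=(P\arabic*),itemsep=3pt]
\item \emph{Hermite expansions} \citep{janson}. Let $h_d$ be the orthonormal Hermite polynomials. For standard Gaussian $z$ and unit vectors $u,\widetilde u$, we have $\E\{h_d(u\T z)h_d(\widetilde u\T z)\}=(u\T\widetilde u)^d$. The standard bivariate normal law with correlation $\tau$ has density $\sum_d\tau^dh_d(s)h_d(s')$ with respect to the product of its marginals. If $\Phi=\sum_d\Phi^{(d)}$ with $\Phi^{(d)}$ in the Gaussian chaos of degree $d$, then $\|\Phi\|_{L^4}^2\le\sum_d3^d\|\Phi^{(d)}\|_{L^2}^2$.
\item \emph{Matrix Bernstein inequality} \citep{tropp}. Let $Z_i$ be independent centered symmetric $d\times d$ matrices with $\|Z_i\|\le R$ and $\|\sum_i\E Z_i^2\|\le V$. Then $\Pr(\|\sum_iZ_i\|\ge t)\le2d\exp\{-t^2/(2V+2Rt/3)\}$.
\item \emph{Sample covariance} \citep[Theorem~4.6.1]{vershynin}. For $m$ independent isotropic sub-Gaussian vectors of dimension at most $cm$, the second-moment matrix lies between $\I/2$ and $2\I$ with probability at least $1-2e^{-cm}$. Here $c$ depends only on the sub-Gaussian norm.
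\item \emph{Degenerate $U$-statistics} \citep[Theorem~1]{hall}. Let $H_n$ be a symmetric square-integrable kernel with $\E\{H_n(\zeta_1,\zeta_2)\mid\zeta_1\}=0$, for independent identically distributed $\zeta_i$. Put $G_n(s,s')=\E\{H_n(\zeta_1,s)H_n(\zeta_1,s')\}$. If $(\E G_n^2+n^{-1}\E H_n^4)/(\E H_n^2)^2\to0$, then $\sum_{i<i'\le n}H_n(\zeta_i,\zeta_{i'})$ is asymptotically normal with mean zero and variance $n^2\E H_n^2/2$.
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem[Abbe and Boix-Adser\`a(2020)]{ab} Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30, 1066--1090.

\bibitem[Barber and Kolar(2018)]{bk} Barber, R.~F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. \emph{Ann. Statist.} 46, 3422--3450.

\bibitem[Bickel and Levina(2008)]{bl} Bickel, P.~J. and Levina, E. (2008). Regularized estimation of large covariance matrices. \emph{Ann. Statist.} 36, 199--227.

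\bibitem[Cai et~al.(2010)]{czz} Cai, T.~T., Zhang, C.-H. and Zhou, H.~H. (2010). Optimal rates of convergence for covariance matrix estimation. \emph{Ann. Statist.} 38, 2118--2144.

\bibitem[Chang and Kuchibhotla(2026)]{ck} Chang, W. and Kuchibhotla, A.~K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

\bibitem[Chen et~al.(2024)]{clm} Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

\bibitem[Dicker(2014)]{dicker} Dicker, L.~H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101, 269--284.

\bibitem[Gal et~al.(2026)]{gal} Gal, J., Sankararaman, S. and Rosset, S. (2026). Bias in method-of-moments heritability estimation under model misspecification. arXiv:2611.12615.

\bibitem[Gazal et~al.(2017)]{gazal} Gazal, S. et~al. (2017). Linkage disequilibrium-dependent architecture of human complex traits shows action of negative selection. \emph{Nat. Genet.} 49, 1421--1427.

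\bibitem[Hall(1984)]{hall} Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.

\bibitem[Haseman and Elston(1972)]{he} Haseman, J.~K. and Elston, R.~C. (1972). The investigation of linkage between a quantitative trait and a marker locus. \emph{Behav. Genet.} 2, 3--19.

\bibitem[Hong et~al.(2026)]{hlp} Hong, S., Li, W. and Pan, G. (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.

\bibitem[Hou et~al.(2019)]{hou} Hou, K. et~al. (2019). Accurate estimation of SNP-heritability from biobank-scale data irrespective of genetic architecture. \emph{Nat. Genet.} 51, 1244--1251.

\bibitem[Janson(1997)]{janson} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Kong and Valiant(2018)]{kv} Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{Adv. Neural Inf. Process. Syst.} 31. arXiv:1805.01626.

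\bibitem[Lepski(1991)]{lepski} Lepski, O.~V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

\bibitem[Lu(2026)]{lu} Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

\bibitem[Minsker(2018)]{minsker} Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.} 46, 2871--2903.

\bibitem[Polyanskiy and Wu(2020)]{pw} Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.} 2, 1--24.

\bibitem[Robins et~al.(2008)]{robins08} Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

\bibitem[Robins et~al.(2017)]{robins17} Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. \emph{Ann. Statist.} 45, 1951--1987.

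\bibitem[Song et~al.(2024)]{sls} Song, Y., Lin, X. and Sur, P. (2024). HEDE: Heritability estimation in high dimensions by ensembling debiased estimators. arXiv:2406.11184.

\bibitem[Speed et~al.(2012)]{speed} Speed, D., Hemani, G., Johnson, M.~R. and Balding, D.~J. (2012). Improved heritability estimation from genome-wide SNPs. \emph{Am. J. Hum. Genet.} 91, 1011--1021.

\bibitem[Tropp(2012)]{tropp} Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Verzelen and Gassiat(2018)]{vg} Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24, 3683--3710.

\bibitem[Wang and Lin(2026)]{wanglin} Wang, J. and Lin, X. (2026). Heritability estimation using genetic similarity representation. arXiv:2609.06392.

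\bibitem[Yang et~al.(2010)]{yang} Yang, J. et~al. (2010). Common SNPs explain a large proportion of the heritability for human height. \emph{Nat. Genet.} 42, 565--569.

\end{thebibliography}
\end{document}
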